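\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bl}{\bm{\lambda}}

\title{Disentanglement without Derivatives:\\ A Short Proof of Identifiability for Nonlinear ICA\\ with Unknown Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a generative model recover the latent variables behind its data without being told how many there are? \citet{sorrenson2020} gave a positive answer for conditional exponential families. They showed that the true sufficient statistics are a full-rank affine image of the estimated ones. For Gaussians and five other families, they deduced that each true variable is recovered by a single estimated variable and that the others are noise. We give a short, self-contained proof of all these statements. Its central observation is that if two estimated variables influenced the same true variable, a change in one could undo a change in the other, and this would force an affine relation between two sufficient statistics. The argument treats all the families together. It needs no rank lemma, Taylor expansion or mixed partial derivative, and it applies to statistics and mixing functions that are merely continuous.
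\end{abstract}

\section{Introduction}

Independence of the sources is essentially enough to undo a linear mixture \citep{comon1994}, but not a nonlinear one \citep{hyvarinen1999}. Nonlinear independent component analysis (ICA) therefore uses extra information, typically an observed condition that modulates the sources \citep{hyvarinen2019,khemakhem2020a}. In their paper on General Incompressible-flow Networks, \citet{sorrenson2020} carried this theory over to estimating models with more latent variables than the true process.

Their result has two parts. The first, their Theorem~1, relates the sufficient statistics of the two latent spaces by a matrix of full rank. The second, in their Appendices~B and~C, shows that this matrix is sparse, which gives both disentanglement and the latent dimension. They obtain the rank from Jacobians at points supplied by an external lemma. They obtain sparsity by comparing coefficients of multivariate polynomials in the Gaussian case, and by a sketched Taylor expansion in the other cases.

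Both parts follow more directly from minimality of the true family, that is, from the fact that no nontrivial linear combination of its sufficient statistics is constant. A rank defect would give such a combination at once. We show that a failure of sparsity would give one too.

This note contributes the following:
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item A four-sentence proof of the affine relation and its rank, without the original differentiability hypothesis (Theorem~\ref{thm:affine}).
\item One elementary argument for sparsity that covers Gaussian and non-Gaussian families, and yields the separation of noise and the latent dimension (Theorem~\ref{thm:sparse}).
\item A derivation of the component-wise transformations for all six families listed by \citet{sorrenson2020} (Corollary~\ref{cor:table}).
\end{itemize}

\section{Related Work}

Comparing log-likelihoods across conditions to remove the mixing function goes back to \citet{hyvarinen2016} and \citet{hyvarinen2019}. We keep this step in the form given by \citet{khemakhem2020a}. \citet{xi2023} observed that it does not require a differentiable mixing function.

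For the rank, the closest work is \citet{lachapelle2022}, who compare latent spaces of equal dimension. They already take minimality as the hypothesis, and use it to select points at which differences of the statistics form an invertible matrix. We take over their hypothesis and replace the construction by a look at the left kernel. This is basic linear algebra, for which we claim no priority.

For sparsity, the standard method is that of \citet{hyvarinen2019}: take mixed second derivatives and solve a linear system for products of Jacobian entries. It underlies Theorem~2 of \citet{khemakhem2020a}, which assumes second derivatives of the statistics and of the mixing function, and the treatment of unequal dimensions by \citet{khemakhem2020b}. The recent unified account of \citet{yi2026} also recovers nonlinear ICA through this system. Our main simplification is to remove it.

What takes its place is a version of a classical fact: continuous solutions of Pexider's equation $t(a+b)=\varphi(a)+\psi(b)$ are affine \citep{aczel1966,rado1987}. We prove what we need directly, ending with the chord argument familiar from Schwarz's theorem on symmetric second differences. Finite differences also have a history in linear ICA, through proofs of the Darmois--Skitovich theorem \citep{kagan1973}. We are not aware of an earlier use of this argument for the present problem.

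\section{Theory}

\subsection{The Model and the Affine Relation}\label{sec:model}

We use the model of \citet{sorrenson2020}. Given an observed condition $u$, the true latent vector $z\in\R^n$ and the estimated latent vector $w\in\R^d$, where $n\le d$, have densities
\begin{equation}\label{eq:model}
p_z(z\,|\,u)=\prod_{i=1}^n\frac{Q_i(z_i)}{Z_i(u)}\,e^{\langle\bl_i(u),\,\bT_i(z_i)\rangle},
\qquad
p_w(w\,|\,u)=\prod_{j=1}^d\frac{Q'_j(w_j)}{Z'_j(u)}\,e^{\langle\bl'_j(u),\,\bT'_j(w_j)\rangle}.
\end{equation}
These are positive on the domains $\mathcal Z=\prod_i\mathcal Z_i$ and $\mathcal W=\prod_j\mathcal W_j$. Each variable has $k$ sufficient statistics, so that $\bT_i=(T_{i,1},\dots,T_{i,k})$, and likewise for $\bT'_j$. We write $\bT,\bl\in\R^{nk}$ and $\bT',\bl'\in\R^{dk}$ for the stacked vectors. As usual, none of the $k$ statistics of $z_i$ is redundant. In other words, the true family is \emph{minimal}: $\langle v,\bT_i\rangle$ is constant on $\mathcal Z_i$ only for $v=0$. The original theorem also depends on this convention (Appendix~\ref{app:hyp}).

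The data are $x=f(z,\varepsilon)$, where the noise $\varepsilon\in\R^{d-n}$ has a finite density and is independent of $(z,u)$. The estimating model is $x=g(w)$. Both $f$ and $g$ are bijections onto the data space, by which we mean the set where the data density is positive. Thus $z$ is a function of $w$, and takes every value in $\mathcal Z$.

The estimating model is assumed to reproduce the density $p(x\,|\,u)$ exactly. In either model this is the density in (\ref{eq:model}) multiplied by a factor that does not involve $u$, made up of a Jacobian determinant and, in the true model, the noise density. Hence for any two conditions $u$ and $u_0$,
\begin{equation}\label{eq:ratio}
\frac{p_z(z\,|\,u)}{p_z(z\,|\,u_0)}=\frac{p_w(w\,|\,u)}{p_w(w\,|\,u_0)}
\qquad\text{for all } w\in\mathcal W.
\end{equation}
The first part of the result says that if $\bl(u)$ varies enough, then
\begin{equation}\label{eq:affine}
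\bT(z)=A\,\bT'(w)+c\qquad\text{for all } w\in\mathcal W,
\end{equation}
for a vector $c$ and an $nk\times dk$ matrix $A$ of rank $nk$. Appendix~\ref{app:affine} gives the statement and proof.

\subsection{Gaussian Latent Variables}\label{sec:gauss}

If both latent spaces are Gaussian, with statistics $(z_i,z_i^2)$ and $(w_j,w_j^2)$, the second part of the result says that
\begin{equation}\label{eq:gauss}
z_i=a_i\,w_{\pi(i)}+b_i,\qquad a_i\neq0,
\end{equation}
for distinct indices $\pi(1),\dots,\pi(n)$, and that the other $d-n$ estimated variables are noise.

The idea of our proof is easiest to see here. By (\ref{eq:affine}), both $z_i$ and $z_i^2$ are \emph{additive} in $w$, meaning that each is a sum of functions of single coordinates. Suppose two coordinates influenced $z_i$. Starting from a suitable point with $z_i=m$, we could raise $z_i$ by some $\delta>0$ using one of them, or lower it by $\delta$ using the other. Making both moves leaves $z_i$ unchanged, and therefore leaves $z_i^2$ unchanged. Yet by additivity the change in $z_i^2$ is
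\[
(2m\delta+\delta^2)+(-2m\delta+\delta^2)=2\delta^2\neq0 .
\]

\subsection{Other Latent Distributions}

The same two moves work if the square is replaced by any strictly convex or strictly concave function. This already covers the lognormal, inverse Gaussian, gamma, inverse gamma and beta families. A short maximum argument extends the reasoning to every continuous function that is not affine. Appendix~\ref{app:sparse} gives the proof once, in that generality. What remains for each family is a calculation in one variable, carried out in Appendix~\ref{app:table}.

\section{Conclusion and Outlook}

The identifiability theorem of \citet{sorrenson2020} follows from two properties: the estimated log-likelihood ratios are additive, and the true statistics are minimal. Beyond linear algebra, the general proof uses only elementary facts about continuous functions on intervals. It does not use smoothness or volume preservation.

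We have kept the requirement of $nk+1$ conditions. We have also kept, for sparsity, the assumption that one statistic of each true variable is injective, which the derivative-based theorem of \citet{khemakhem2020a} does not make. Since our argument compares function values rather than derivatives, it may be a useful starting point for studying models that fit the data only approximately.

\clearpage
\section*{Supplementary Material}
\appendix

\section{Proof of the affine relation}\label{app:affine}

\begin{theorem}\label{thm:affine}
In the model of Section~\ref{sec:model}, suppose there are conditions $u_0,\dots,u_{nk}$ such that the vectors $\bl(u_l)-\bl(u_0)$, $1\le l\le nk$, form a basis of $\R^{nk}$. Then (\ref{eq:affine}) holds for some constant $A$ and $c$. Moreover, in every relation of the form (\ref{eq:affine}), the matrix $A$ has rank $nk$.
\end{theorem}

\noindent\textbf{Proof:}
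The logarithm of (\ref{eq:ratio}) at $u=u_l$ reads
\[
\langle\bl(u_l)-\bl(u_0),\,\bT(z)\rangle=\langle\bl'(u_l)-\bl'(u_0),\,\bT'(w)\rangle+\text{const}_l .
\]
The vectors $\bl(u_l)-\bl(u_0)$ form a basis, so $\bT(z)$ is an affine function of $\bT'(w)$, which is (\ref{eq:affine}). In any such relation, $v^\top A=0$ implies that $v^\top\bT(z)=v^\top c$ is constant on $\mathcal Z$. Varying one $z_i$ at a time, we get $v=0$ by minimality, so the $nk$ rows of $A$ are linearly independent. \qed

\subsection{Remark on the hypotheses}\label{app:hyp}

The basis assumption is condition (ii) in Theorem~1 of \citet{sorrenson2020}. We have not used their condition (i), that the statistics have nonzero derivatives almost everywhere.

Minimality is implicit in their theorem. Their proof invokes $k$ points at which the derivatives of $\bT_i$ are linearly independent, and such points can exist only for a minimal family. Nor can the convention be dropped. Take $n=d=1$, $f=g=\mathrm{id}$, standard normal base measures, $u=(\alpha,\beta)\in\R^2$, and
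\[
\bT(z)=(z,2z),\quad\bl(u)=(\alpha,\beta),\qquad\bT'(w)=(w,w^2),\quad\bl'(u)=(\alpha+2\beta,0).
\]
Both models give $\mathcal N(\alpha+2\beta,1)$, and conditions (i) and (ii) hold. But the only possible $A$ has rows $(1,0)$ and $(2,0)$.

\subsection{Remark on mixing functions without a Jacobian}

Suppose $f$ and $g$ are only homeomorphisms and the two models give $x$ the same conditional law $P_u$. Each side of (\ref{eq:ratio}) is then a version of $\mathrm dP_u/\mathrm dP_{u_0}$, so (\ref{eq:ratio}) holds for almost every $w$. If $\mathcal W$ is open and the statistics are continuous, both sides are continuous in $w$ and (\ref{eq:ratio}) holds everywhere. All our proofs then apply unchanged.

\section{Sparsity of the affine relation: one proof for all families}\label{app:sparse}

\begin{theorem}\label{thm:sparse}
In the situation of Theorem~\ref{thm:affine}, let $k\ge2$. Suppose that the $\mathcal Z_i$ and $\mathcal W_j$ are open intervals, that all statistics are continuous, and that each $T_{i,1}$ is injective. Then:
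\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Each $z_i$ is a function of a single estimated variable $w_{\pi(i)}$.
\item The indices $\pi(1),\dots,\pi(n)$ are distinct, and there are invertible $k\times k$ matrices $B_i$ and vectors $c_i$ such that
\begin{equation}\label{eq:block}
\bT_i(z_i)=B_i\,\bT'_{\pi(i)}(w_{\pi(i)})+c_i .
\end{equation}
\item The other $d-n$ estimated variables are jointly independent of $(z,u)$. The dimension $n$ equals the number of $w_j$ whose law depends on $u$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:}
(a) Fix $i$. The quantity $s=T_{i,1}(z_i)$ ranges over an open interval $I$. The function $t=T_{i,2}\circ T_{i,1}^{-1}$ is continuous on $I$, and by minimality it is not affine. By (\ref{eq:affine}), both $s$ and $t(s)$ are sums of continuous functions of single coordinates of $w$. Choose a nonconstant summand $s_j(w_j)$ of $s$, and write $s=s_j(w_j)+\tilde s$, where $\tilde s$ involves only the other coordinates. It suffices to show that $\tilde s$ is constant, since then $z_i=T_{i,1}^{-1}(s)$ depends on $w_j$ alone.

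Suppose it is not. Then $s_j$ and $\tilde s$ range independently over two nondegenerate intervals whose sum is $I$. So any $m\in I$ is the value of $s$ at a point $w$ where both lie in the interior of their ranges. From there, for every small $\delta>0$, we can raise $s$ by $\delta$ by moving $w_j$, or lower $s$ by $\delta$ by moving the other coordinates. The two moves involve disjoint coordinates, so when we make both, their effects on $s$ add up, and so do their effects on $t(s)$. The total effect on $s$ is zero, and hence so is the total effect on $t(s)$:
\begin{equation}\label{eq:mid}
\bigl[t(m+\delta)-t(m)\bigr]+\bigl[t(m-\delta)-t(m)\bigr]=0 .
\end{equation}
If $t$ is strictly convex or strictly concave, this is already a contradiction.

In general, since $t$ is not affine, it differs from its chord on some interval $[p,q]\subset I$. The difference $r$ vanishes at $p$ and $q$ and also satisfies (\ref{eq:mid}). Let $m\in(p,q)$ be the leftmost point at which $|r|$ attains its maximum on $[p,q]$. For small $\delta$ we have $|r(m-\delta)|<|r(m)|$ and $|r(m+\delta)|\le|r(m)|$, which contradicts $r(m-\delta)+r(m+\delta)=2r(m)$.

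\medskip
(b) In the $k$ rows of (\ref{eq:affine}) that belong to $z_i$, set all coordinates other than $w_{\pi(i)}$ to fixed values. By (a) the left side is unaffected, and we obtain (\ref{eq:block}). These $n$ equations together form a relation of the form (\ref{eq:affine}), whose matrix has rank $nk$ by Theorem~\ref{thm:affine}. Its nonzero columns lie in the blocks $\pi(1),\dots,\pi(n)$, each of width $k$. So these blocks are distinct and every $B_i$ is invertible.

\medskip
(c) Let $j$ be none of the $\pi(i)$. Moving $w_j$ does not change $z$, so it does not change the left side of (\ref{eq:ratio}). The factor $p(w_j\,|\,u)/p(w_j\,|\,u_0)$ of the right side is therefore constant in $w_j$. It equals $1$ because both densities integrate to $1$. Thus the law of $w_j$ does not depend on $u$. Given $u$, the coordinates of $w$ are independent and $z$ is a function of the $w_{\pi(i)}$, so the other coordinates are jointly independent of $(z,u)$.

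On the other hand, $\bl_i(u)$ is not constant, by the basis assumption. By minimality the law of $z_i$ then depends on $u$, and by (a) so does the law of $w_{\pi(i)}$. \qed

\section{Component-wise transformations: Gaussian and other two-parameter families}\label{app:table}

\begin{table}[ht]
\centering
\caption{The six families of \citet{sorrenson2020}. Here $z=z_i$, $w=w_{\pi(i)}$, and the constants $a\ne0$ and $b$ depend on $i$.}
\label{tab:families}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}
\hline
Family & Domain & $(T_1,T_2)$ & $t(s)$ & Transformation\\
\hline
Normal & $\R$ & $(z,z^2)$ & $s^2$ & $z=aw+b$\\
Lognormal & $(0,\infty)$ & $(\log z,(\log z)^2)$ & $s^2$ & $\log z=a\log w+b$\\
Inverse Gaussian & $(0,\infty)$ & $(z,1/z)$ & $1/s$ & $z=aw$ or $z=a/w$\\
Gamma & $(0,\infty)$ & $(\log z,z)$ & $e^{s}$ & $z=aw$\\
Inverse gamma & $(0,\infty)$ & $(\log z,1/z)$ & $e^{-s}$ & $z=aw$\\
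Beta & $(0,1)$ & $(\log z,\log(1-z))$ & $\log(1-e^{s})$ & $z=w$ or $z=1-w$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor:table}
In the situation of Theorem~\ref{thm:affine}, suppose both latent spaces use the same family from Table~\ref{tab:families}. Then the conclusions of Theorem~\ref{thm:sparse} hold, and $z_i$ is related to $w_{\pi(i)}$ as in the last column. In particular, (\ref{eq:gauss}) holds in the Gaussian case.
\end{corollary}

\noindent\textbf{Proof:}
In every row the statistics are continuous, $T_1$ is injective, and $t$ is strictly convex or strictly concave, so the family is minimal and Theorem~\ref{thm:sparse} applies. Write $z=h(w)$ for a matched pair of variables. The function $h$ is not constant, and by (\ref{eq:block}) both $T_1(h)$ and $T_2(h)$ are linear combinations of $1$, $T_1(w)$ and $T_2(w)$.

\smallskip
\emph{Normal and lognormal.} Both $h$ and $h^2$ are polynomials of degree at most two, so $h$ has degree one. (This is the one-variable case of the degree comparison in \citealp{sorrenson2020}.) The lognormal case is the same statement for $\log z$ and $\log w$.

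\smallskip
\emph{Inverse Gaussian.} Both $wh$ and $w/h$ are polynomials, and their product is $w^2$. So $wh$ is $a$, $aw$ or $aw^2$. The middle case is excluded because $h$ is not constant.

\smallskip
\emph{Gamma and inverse gamma.} The first statistic gives $h=aw^\alpha e^{\beta w}$. By the second, $h$ is a nonconstant combination of $1$, $\log w$ and $w$, so as $w\to\infty$ it is asymptotic to a nonzero multiple of $w$ or of $\log w$. This forces $\beta=0$ and $\alpha=1$. The inverse gamma case is the same statement for $1/z$ and $1/w$.

\smallskip
\emph{Beta.} Each of $h$ and $1-h$ is a positive multiple of a function $w^\alpha(1-w)^\beta$. Since they are bounded and nonconstant, their exponents are nonnegative and each vanishes at an endpoint of $[0,1]$. Their sum is $1$, so they do not vanish at the same endpoint. After exchanging them if necessary, we therefore have $h=aw^\alpha$ and $1-h=a'(1-w)^\beta$ with $\alpha,\beta>0$. The endpoint values give $a=a'=1$. Then $w^\alpha=1-(1-w)^\beta\sim\beta w$ as $w\to0$, so $\alpha=1$ and $h=w$. \qed

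\end{document}
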